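\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Deterministic Parallel Convex Optimization Needs Nearly $d$ Rounds,\\ With or Without Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many rounds a deterministic distributed method needs to minimize a convex function on $\R^d$. In each round, each of $n$ workers evaluates the objective and all its derivatives at a point of its choice, and communication is unlimited. For $G$-Lipschitz functions with a minimizer within distance $R$, we show that the worst-case error after $k$ rounds is $(1-o(1))GR/\sqrt{k+1}$ whenever $k\log(nd)=o(d)$. One worker running the subgradient method already achieves this. Earlier lower bounds stopped at about $d^{1/3}$ rounds (Nemirovski, 1994) and $d^{1/2}$ rounds (Bubeck et al., 2019). At high accuracy we prove that $\widetilde\Omega(d\log(1/\varepsilon))$ rounds are needed, which settles Nemirovski's question on parallel complexity for deterministic methods, up to logarithmic factors. We then extend the bound to every order of smoothness, and to strongly convex problems with condition number $\kappa$, where the answer is $\widetilde\Theta(\min\{\sqrt\kappa,d\}\log(1/\varepsilon))$. Known randomized methods are polynomially faster than our lower bound, so they cannot be derandomized.
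\end{abstract}

\tableofcontents

\section{Introduction}

A distributed optimization method alternates between local computation and synchronization, and one wants the number of such rounds to be small. There are two natural ways to try to reduce it: collect richer information at each point, such as Hessians, or use many workers to examine many points at once. Islamov, Qian and Richt\'arik \cite{IQR} pursued the first. Their Newton-type methods converge at rates independent of the condition number once the iterates are close to the solution. Their global rates still depend on it, and they point to provably outperforming gradient methods as the central difficulty for distributed Newton methods. We ask what can be achieved globally when both resources are available and bandwidth is free.

\subsection{Distributed optimization with a local oracle}

We study the problem
\begin{equation}\label{eq:problem}
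\min_{x\in\R^d}\Big[P(x):=f(x)+\frac\lambda2\norm{x}^2\Big],
\end{equation}
where $f$ is convex and $\lambda\ge0$ is known. The optimal value is $P^*$. Every worker may query the whole objective. Our lower bounds therefore also apply when $f=\frac1n\sum_i f_i$ and worker $i$ holds $f_i$, since one can take $f_i=f$.

\begin{definition}\label{def:method}
In round $t=1,2,\dots$, a deterministic method with $n$ workers selects points $x_1^t,\dots,x_n^t\in\R^d$ as an arbitrary function of all answers from earlier rounds. The answer at a point $x$ may be any information about $P$ that is the same for any two functions which agree in a neighborhood of $x$.
\end{definition}

Values, subgradients, Hessians and all higher derivatives are allowed. The method may know all parameters of the function class. If the answers it receives fit no function of the class, we let it continue arbitrarily. \emph{We count the output after $k$ rounds as a query of round $T=k+1$}, and state our bounds for all points queried in the first $T$ rounds.

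We use freely that a known rescaling of argument and value, or the addition of a known quadratic, turns a method into a method. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. We put $\Lambda:=\ln(2nd)$, and a tilde hides logarithmic factors. The norm of a derivative is $\norm{D^kf(x)}:=\max_{\norm{v}=1}|D^kf(x)[v,\dots,v]|$.

\subsection{Paying for the condition number, or for the dimension}

A single worker has two options. It can pay for conditioning. The subgradient method has error $GR/\sqrt{k+1}$ after $k$ steps, and this is exactly optimal in high dimension \cite{DT}. Accelerated gradient descent needs $O(\sqrt\kappa\log(1/\varepsilon))$ steps \cite{Nesterov}. Accelerated methods of order $p$ need $\widetilde O(\varepsilon^{-2/(3p+1)})$ steps \cite{MS,Gasnikov}. Alternatively, it can pay for the dimension: the center of gravity method needs $O(d\log(1/\varepsilon))$ steps on any convex problem, where $\varepsilon$ is the relative accuracy \cite{NY}. All these methods are deterministic.

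\subsection{Can more workers help?}

Nemirovski \cite{Nem94} asked how far the bound $d\log(1/\varepsilon)$ can be reduced by using $n$ oracles in parallel. He proved that $\Omega((d/\Lambda)^{1/3}\log(1/\varepsilon))$ rounds remain necessary. Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS} raised the exponent of $d$ to $1/2$. To our knowledge, no larger exponent was known, even for deterministic methods. This left open the possibility that a method which computes polynomially many Hessians per round solves every convex problem in about $\sqrt d$ rounds.

\subsection{Contributions summary}

We show that no deterministic method does so. Up to logarithmic factors, $n$ workers need as many rounds as one worker who takes the better of the two options above. Table~\ref{tab:results} lists the results.

\begin{table}[h]
\caption{Rounds needed by every deterministic method, up to factors polylogarithmic in $nd$. Each bound is attained by one worker, up to logarithmic factors.}
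\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
{\bf Function class} & {\bf Target error} & {\bf Lower bound} & {\bf Theorem}\\
\midrule
$G$-Lipschitz & $\varepsilon GR$ & $\min\{\varepsilon^{-2},\,d\log(1/\varepsilon)\}$ & \ref{th:main}, \ref{th:high}\\
$L_p$-Lipschitz $p$-th derivative & $\varepsilon L_pR^{p+1}$ & $\min\{\varepsilon^{-2/(3p+1)},\,d\}$ & \ref{th:smooth}\\
Condition number $\kappa$, $M$-Lipschitz Hessian & $\lambda R^2/2$ & $\min\{\sqrt\kappa,\,(MR/\lambda)^{2/7},\,d\}$ & \ref{th:newton}\\
Condition number $\kappa$ & $\varepsilon(P(0)-P^*)$ & $\min\{\sqrt\kappa,\,d\}\log(1/\varepsilon)$, small $\varepsilon$ & \ref{th:high}\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item {\bf First construction: a sharp bound for nearly $d$ rounds.} Our adversary {\sf MAX-RESIST} shows that the subgradient method is optimal, including its leading constant, for $o(d/\Lambda)$ rounds (Section~\ref{sec:steps}).

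\item {\bf Randomness is necessary.} With polynomially many workers and $\varepsilon\approx d^{-1/2}$, deterministic methods need $\widetilde\Omega(d)$ rounds, while the randomized method of \cite{BJLLS} needs $\widetilde O(d^{2/3})$. We also bound from below the number of random bits that any speedup requires (Corollary~\ref{co:bits}).

\item {\bf Second construction: Newton-type and tensor methods.} {\sf SMOOTH-RESIST} gives the optimal exponent for every order of smoothness, again for nearly $d$ rounds. It also bounds from below the time needed to reach the region where Newton's method converges quadratically (Section~\ref{sec:smooth}).

\item {\bf Third construction: high accuracy.} {\sf NESTED-RESIST} reuses the same $d$ dimensions at smaller and smaller scales. This gives the factor $\log(1/\varepsilon)$ for arbitrarily small $\varepsilon$ (Section~\ref{sec:nested}).
\end{itemize}

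\subsection{Related work}

Nemirovski's argument was extended to randomized methods and to other geometries in \cite{BS,DG}, and strengthened with a ``wall function'' in \cite{BJLLS}. Lower bounds for smooth problems and higher order oracles in high dimension appear in \cite{GN,ASS,GKNS}. The recent preprint \cite{Superfast} also proves a parallel lower bound for full derivative information. On the algorithmic side, randomized smoothing gives $O(d^{1/4}/\varepsilon)$ rounds \cite{DBW} and $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ rounds \cite{BJLLS}, with polynomially many workers. The latter bound shows that no lower bound valid for randomized methods can extend the range $\sqrt d$ in Table~\ref{tab:compare} by more than logarithmic factors.

\begin{table}[h]
\caption{Ranges of $T$ in which an error of order $GR/\sqrt T$ is known to be unavoidable.}
\label{tab:compare}
\centering\small
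\begin{tabular}{lll}
\toprule
{\bf Source} & {\bf Range} & {\bf Methods covered}\\
\midrule
\cite{Nem94,BS,DG} & $T\le\widetilde O(d^{1/3})$ & deterministic, later also randomized\\
\cite{BJLLS} & $T\le\widetilde O(d^{1/2})$ & randomized\\
{\bf This work} & $T\le cd/\Lambda$ & deterministic\\
\bottomrule
\end{tabular}
\end{table}

We use several known ideas. Resisting oracles, constructions repeated on shrinking scales, and the lowering of later affine pieces by a fixed amount per round come from \cite{NY,Nem94}. Penalizing the part of a query outside the revealed directions is the role of the wall in \cite{BJLLS}. Kerger et al.\ \cite{KMJB} turn approximate answers into exactly consistent ones by shifting affine pieces. Passing to smooth functions by a local smoothing follows \cite{GN,GKNS}. That a convex object fitted to the queries can defeat deterministic algorithms is familiar from volume computation \cite{BF}. Our new step is to attach a tilted tangent plane of a quadratic to every query, which squares the loss per round.

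\section{Three Steps Towards a Lower Bound Linear in the Dimension}\label{sec:steps}

We first recall two classical arguments informally, to show where they lose. In each, the adversary reveals one unit vector $u_t$ per round, and these vectors are orthonormal. The solution is $x^*=-\sum_{t\le T}u_t$, with value near $-1$. The queries should have value near $0$ or higher.

\subsection{Exact orthogonality}

Take $f(x)=\max_t\ip{u_t}{x}$, with $u_t$ orthogonal to all queries made so far. Later pieces then leave earlier values unchanged. Each round uses up to $n+1$ dimensions, so this lasts for only about $d/n$ rounds.

\subsection{Approximate orthogonality}

A random unit vector has correlation at most $\eta\approx\sqrt{\Lambda/d}$ with all earlier queries. For queries of norm $\sqrt T$, a new piece can then disturb an old value by $\eta\sqrt T$. Lowering the pieces by this amount per round prevents the disturbance. The total lowering must stay below $1$, which gives $\eta T^{3/2}\lesssim1$, that is, $T\lesssim(d/\Lambda)^{1/3}$.

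\subsection{{\sf MAX-RESIST}: one tilted tangent plane per query}

Let $y$ be the part of a query orthogonal to the directions already revealed. We take the tangent plane to $\frac\alpha2\norm{\cdot}^2$ at $y$ and tilt it by $u_t$, \emph{keeping its value at $y$ fixed}. At the corresponding part $q$ of an earlier query, this plane exceeds the quadratic by only
\begin{equation}\label{eq:key}
\ip{u_t}{q-y}-\frac\alpha2\norm{q-y}^2\;\le\;\eta\norm{q-y}-\frac\alpha2\norm{q-y}^2\;\le\;\frac{\eta^2}{2\alpha}.
\end{equation}
The loss per round is now of order $\eta^2$, and we can afford about $\eta^{-2}\approx d/\Lambda$ rounds.

The quadratic itself is large at $x^*$, but it is never part of the function. Only finitely many of its tangent planes are, and their points of tangency are nearly orthogonal to $x^*$. To keep the slopes bounded, distant queries receive a plane tangent to a cone instead. Algorithm~\ref{alg:resist} gives the details.

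\begin{algorithm}[h]
\caption{{\sf MAX-RESIST}}
\label{alg:resist}
\begin{algorithmic}
\STATE {\bf Parameters:} $T\ge1$; $\alpha\in(0,1/8]$; $\delta=\alpha/T$
\FOR{$t=1,\dots,T$}
\STATE Receive the queries $x_1^t,\dots,x_n^t$
\STATE Let $\Pi_t$ be the orthogonal projector onto $\{u_1,\dots,u_{t-1}\}^\perp$, and choose a unit vector $u_t$ in its range
\STATE For each $i$, put $y=y_i^t:=\Pi_tx_i^t$ and define the affine function
\begin{equation}\label{eq:planes}
\ell_i^t(z):=\begin{cases}
\ip{u_t}{z-y}+\alpha\ip{y}{z}-\frac\alpha2\norm{y}^2-t\delta, & \norm{y}\le2,\\[2pt]
2\alpha+(1+2\alpha)\big(\ip{y}{z}/\norm{y}-2\big)-t\delta, & \norm{y}>2
\end{cases}
\end{equation}
\STATE Answer the queries according to $f_t:=\max\{-1+\alpha,\ \max_{s\le t,\,i\le n}\ell_i^s\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma supplies the vectors $u_t$. It assumes nothing about how the queries arise, so we can reuse it later.

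\begin{lemma}\label{lm:planes}
Let $\alpha\in(0,1/8]$ and $d\ge5\alpha^{-2}T\ln(2nT)$. Suppose that, for each $t\le T$, the points $x_1^t,\dots,x_n^t$ are arbitrary functions of $u_1,\dots,u_{t-1}$. Then there are orthonormal $u_1,\dots,u_T$ such that the functions \eqref{eq:planes} and the point $x^*:=-\sum_tu_t$ satisfy, for all $i,j,t$:
\begin{itemize}
\item[(a)] $\norm{\nabla\ell_i^t}\le1+2\alpha$;
\item[(b)] $\ell_i^t(x_i^t)\ge-\alpha$;
\item[(c)] $\ell_j^s(x_i^t)\le\ell_i^t(x_i^t)-\alpha/(2T)$ whenever $s>t$;
\item[(d)] $\ell_i^t(x^*)\le-1+\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eta=\alpha/\sqrt T$, $N=nT$ and $d'=d-T+1$. Note that $\eta^2/\alpha=\delta$ and $d'\ge4\eta^{-2}\ln(2N)$. For a vector $q$, let $\bar q$ be its projection onto the ball of radius $2$ about the origin.

\emph{Choice of the directions.} Given $u_1,\dots,u_{t-1}$, fix orthonormal vectors $e_1,\dots,e_{d'}$ in the range of $\Pi_t$. Let $u_t=\sum_j\pm e_j/\sqrt{d'}$, with independent uniform signs. The probability space is finite, so no measurability of the queries is needed. If $v$ is determined by $u_1,\dots,u_{t-1}$, then $\cosh a\le e^{a^2/2}$ gives
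\[
\mathbb E\big[e^{\ip{v}{u_s}}\mid u_1,\dots,u_{s-1}\big]\le e^{\norm{v}^2/(2d')}\qquad\text{for all } s\ge t.
\]
By the tower property and Chernoff's bound, each of the events
\[
\ip{v}{u_t}>\eta\norm{v},\qquad \ip{v}{u_t+\dots+u_T}>\alpha\norm{v}
\]
has probability at most $e^{-d'\eta^2/2}\le(2N)^{-2}$. Consider the conditions
\begin{align}
&\ip{u_s}{\bar q-y_j^s}\le\eta\norm{\bar q-y_j^s}\quad\text{for } q=\Pi_sx_i^t,\ s>t, \label{eq:pairs}\\
&-\ip{u_t}{y_i^t}\le\eta\norm{y_i^t},\qquad \ip{y_i^t}{x^*}\le\alpha\norm{y_i^t}. \label{eq:singles}
\end{align}
The failure of any one of them is an event of the above form, because $\bar q-y_j^s$ is determined by $u_1,\dots,u_{s-1}$, and $\ip{y_i^t}{x^*}=\ip{-y_i^t}{u_t+\dots+u_T}$. There are at most $N(N-1)/2+2N\le2N^2$ conditions, so all hold with probability at least $1/2$. Fix such an outcome.

\emph{Parts (a) and (b).} Part (a) is immediate from \eqref{eq:planes}. Define the convex nondecreasing function
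\[
V(a)=\frac\alpha2a^2\quad(0\le a\le2),\qquad V(a)=2\alpha+(1+2\alpha)(a-2)\quad(a\ge2).
\]
The gradient of $\ell_i^t$ lies in the range of $\Pi_t$, so $\ell_i^t(z)=\ell_i^t(\Pi_tz)$. Hence
\begin{equation}\label{eq:own}
\ell_i^t(x_i^t)=V(\norm{y_i^t})-t\delta\ge-\alpha.
\end{equation}

\emph{Part (c).} Let $s>t$, $y=y_j^s$ and $q=\Pi_sx_i^t$. We claim that
\begin{equation}\label{eq:claim}
\ell_j^s(x_i^t)=\ell_j^s(q)\le V(\norm{q})+\delta/2-s\delta.
\end{equation}
If $\norm{y}>2$, then $\ell_j^s(q)+s\delta\le2\alpha+(1+2\alpha)(\norm{q}-2)\le V(\norm{q})$, by convexity of $V$. If $\norm{y}\le2$, then \eqref{eq:pairs} and \eqref{eq:key} give
\[
\ell_j^s(\bar q)+s\delta=\ip{u_s}{\bar q-y}-\frac\alpha2\norm{\bar q-y}^2+\frac\alpha2\norm{\bar q}^2\le\frac\delta2+V(\norm{\bar q}).
\]
Moreover, by (a), $\ell_j^s(q)-\ell_j^s(\bar q)\le(1+2\alpha)\norm{q-\bar q}=V(\norm{q})-V(\norm{\bar q})$. This proves \eqref{eq:claim}. Since $\norm{q}\le\norm{y_i^t}$ and $s\ge t+1$, comparing \eqref{eq:claim} with \eqref{eq:own} gives (c).

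\emph{Part (d).} Let $y=y_i^t$. If $\norm{y}\le2$, we use $\ip{u_t}{x^*}=-1$, \eqref{eq:singles} and $\eta\le\alpha$ to get
\[
\ell_i^t(x^*)\le-1+(\eta+\alpha^2)\norm{y}-\frac\alpha2\norm{y}^2\le-1+\frac{(\alpha+\alpha^2)^2}{2\alpha}\le-1+\alpha.
\]
If $\norm{y}>2$, then \eqref{eq:singles} gives $\ell_i^t(x^*)\le2\alpha+(1+2\alpha)(\alpha-2)\le-2$.
\end{proof}

\begin{theorem}[Lipschitz functions]\label{th:main}
Let $G,R>0$, $\alpha\in(0,1/8]$ and $d\ge5\alpha^{-2}T\ln(2nT)$. For every deterministic method with $n$ workers there is a convex $G$-Lipschitz function $P$ on $\R^d$, with a minimizer of norm $R$, such that every point $x$ queried in the first $T$ rounds satisfies
\[
P(x)-P^*\ge(1-4\alpha)\frac{GR}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
By rescaling, assume $G=1+2\alpha$ and $R=\sqrt T$. Run the method against Algorithm~\ref{alg:resist}. Its queries in round $t$ are functions of $u_1,\dots,u_{t-1}$, so we may choose the directions by Lemma~\ref{lm:planes}. Let $P=f_T$.

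By (c), every piece added after round $t$ is strictly below $\ell_i^t$ near $x_i^t$. Thus $P=f_t$ near $x_i^t$. By induction on $t$, the method makes the same queries when it is run on the fixed function $P$.

By (a), $P$ is $G$-Lipschitz. By (d), $x^*$ is a minimizer and $P^*=-1+\alpha$. By (b), every query has error at least
\[
1-2\alpha\ge(1-4\alpha)(1+2\alpha)=(1-4\alpha)GR/\sqrt T.\qedhere
\]
\end{proof}

\begin{corollary}[Random bits]\label{co:bits}
Suppose that a method with $n$ workers uses $b$ random bits in total, and that $d\ge320\,T\ln(2^{b+1}nT)$. Then there is a function as in Theorem~\ref{th:main} on which, for every value of these bits, all queries of the first $T$ rounds have error at least $GR/(2\sqrt T)$.
\end{corollary}

\begin{proof}
Running the method for all $2^b$ seeds side by side is a deterministic method with $2^bn$ workers. Apply Theorem~\ref{th:main} with $\alpha=1/8$.
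\end{proof}

Thus, to achieve less than half the error of the subgradient method in $T$ rounds, one needs $b+\log(2nT)=\Omega(d/T)$.

\section{{\sf SMOOTH-RESIST}: Lower Bounds for Newton-Type and Tensor Methods}\label{sec:smooth}

The function in Theorem~\ref{th:main} is piecewise linear, so Hessians are of little use on it. We now replace the maximum by a smooth aggregate. The aggregate must ignore low pieces \emph{exactly}, since otherwise the answers would depend on future directions. Its derivatives must also not grow with $d$.

\subsection{The construction}

Fix an even $C^\infty$ probability density $\omega$ supported in $[-1,1]$. For $\sigma>0$, let
\begin{equation}\label{eq:softmax}
\psi(s):=\frac12\int|s+\xi|\,\omega(\xi)\,d\xi,\qquad m_\sigma(a,b):=\frac{a+b}2+\sigma\,\psi\Big(\frac{a-b}\sigma\Big).
\end{equation}
Define $S:\R^{2^h}\to\R$ by placing the arguments at the leaves of a complete binary tree of height $h$ and applying $m_\sigma$ at every internal node. We take
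\[
\alpha=\frac18,\qquad h=\lceil\log_2(nT+2)\rceil,\qquad\sigma=\frac1{32Th}.
\]
Initially one leaf holds the constant $0$, one holds $\sqrt{1+\norm{x}^2}-3$, and all others hold the constant $-1$. In round $t$, {\sf SMOOTH-RESIST} forms the functions \eqref{eq:planes} for the rescaled queries $\sqrt T\,x_i^t$. It replaces $n$ of the constants $-1$ by the functions
\[
g_i^t(x):=\tfrac12+\ell_i^t(\sqrt T\,x),\qquad i=1,\dots,n,
\]
and answers according to $S$ applied to the current leaves.

\subsection{Theory}

The proofs for this section are in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lm:smooth}
Let $d\ge320\,T\ln(2nT)$. For every deterministic method with $n$ workers there are a convex $C^\infty$ function $f$ on $\R^d$ and a unit vector $x^*$ such that:
\begin{itemize}
\item[(a)] $f(x^*)=0$, and $f(x)\ge\max\{0,\norm{x}-3\}$ for all $x$;
\item[(b)] $f(x)\ge3/8$ at every point queried in the first $T$ rounds;
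\item[(c)] $\norm{\nabla f}\le2\sqrt T$, and $\norm{D^{p+1}f}\le C_p\,T^{(3p+1)/2}h^{2p}$ for all $p\ge1$.
\end{itemize}
\end{lemma}

\begin{theorem}[All orders of smoothness]\label{th:smooth}
Let $p\ge1$, $L_p,R>0$ and $d\ge320\,T\ln(2nT)$. For every deterministic method with $n$ workers there is a convex $C^\infty$ function $P$, with $\norm{D^{p+1}P}\le L_p$ and a minimizer of norm $R$, such that every point $x$ queried in the first $T$ rounds satisfies
\[
P(x)-P^*\ge\frac{c_p\,L_pR^{p+1}}{T^{(3p+1)/2}\,\ln^{2p}(2nT)}.
\]
\end{theorem}

For $p=1$ this is the rate $T^{-2}$ of accelerated gradient descent. For $p=2$ it is the rate $T^{-7/2}$ of the accelerated Newton method of \cite{MS}. We turn next to the regularity assumptions usual for Newton's method: strong convexity, a Lipschitz gradient and a Lipschitz Hessian.

\begin{theorem}[Time to reach the local regime]\label{th:newton}
Let $\lambda,M,R>0$ and $\kappa\ge1$, and suppose that
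\[
1\le T\le c\,\min\Big\{\frac d\Lambda,\ \frac{\sqrt\kappa}\Lambda,\ \frac{(MR/\lambda)^{2/7}}{\Lambda^{8/7}}\Big\}.
\]
For every deterministic method with $n$ workers there is a problem \eqref{eq:problem} with $\lambda\mathbf I\preceq\nabla^2P\preceq\kappa\lambda\mathbf I$, $\norm{D^3P}\le M$ and a minimizer of norm at most $R$, such that every point $x$ queried in the first $T$ rounds satisfies $P(x)-P^*\ge\lambda R^2$.
\end{theorem}

The standard guarantee of quadratic convergence starts at an error of order $\lambda^3/M^2$ \cite{Nesterov}. This is far below $\lambda R^2$ here, so no query has reached that region.

\section{{\sf NESTED-RESIST}: High Accuracy via Reuse of Dimensions}\label{sec:nested}

\subsection{The construction}

After $T$ rounds of {\sf SMOOTH-RESIST}, all queries have value at least $3/8$, while the minimum is $0$. This leaves room to insert, at height $1/6$, a small and nearly flat copy of another hard function. The copy is invisible at all earlier queries, so it may use all $d$ dimensions again.

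Let $f$ and $x^*$ be as in Lemma~\ref{lm:smooth}, and put $\Gamma:=2\sqrt T$ and $\theta:=1/(200\Gamma)$. Given a function $\widehat F$ that is hard for the remaining rounds, {\sf NESTED-RESIST} uses
\begin{equation}\label{eq:nested}
F:=m_{1/10}(f,g),\qquad g(x):=\frac16-\lambda\ip{x^*}{x-x^*}+\theta^2\widehat F\Big(\frac{x-x^*}\theta\Big).
\end{equation}
The linear term moves the center of the regularizer to $x^*$.

\subsection{Theory}

The proof of the following theorem is in Appendix~\ref{app:nested}.

\begin{theorem}[High accuracy]\label{th:high}
Consider any deterministic method with $n$ workers that outputs $\hat x$ after $k$ rounds.
\begin{itemize}
\item[(i)] Let $T=\lfloor d/(320\Lambda)\rfloor\ge1$. There is a convex $G$-Lipschitz function $P$, with a minimizer of norm at most $R$, such that
\[
P(\hat x)-P^*\ge(CT)^{-1-k/T}\,GR.
\]
\item[(ii)] Let $T=\lfloor c\min\{d,\sqrt\kappa\}/\Lambda\rfloor\ge1$. There is a strongly convex $C^\infty$ function $P$, with condition number at most $\kappa$, such that $P(\hat x)>P^*$ and
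\[
P(\hat x)-P^*\ge(CT)^{-1-k/T}\,(P(0)-P^*).
\]
\end{itemize}
In both cases, relative accuracy $\varepsilon\le(CT)^{-2}$ requires $k\ge T\ln(1/\varepsilon)/(2\ln(CT))$ rounds.
\end{theorem}

{\bf Remark.} Nemirovski \cite{Nem94} posed his question for convex functions from a cube to $[0,1]$. Take $R=1$ and $G=1/(2\sqrt d)$ in part (i). The function then varies by at most $1$ on $[-1,1]^d$. For $d\ge320\Lambda$ and $\varepsilon\le(Cd)^{-3}$, the deterministic parallel complexity of his class therefore lies between
\[
\frac{c\,d\ln(1/\varepsilon)}{\ln(2nd)\ln d}\qquad\text{and}\qquad C\,d\ln(1/\varepsilon).
\]

\section{Scope of the Results}

Our bounds concern deterministic methods, and methods with few random bits, that see the objective through a local oracle. They do not cover methods that solve nonlocal subproblems exactly within one round. The hard functions are general convex functions rather than losses of linear models, and the methods of \cite{IQR} use both that structure and randomness. The conclusion for algorithm design is that a polynomial saving in rounds, in the worst case, must come from randomness, from additional structure or from nonlocal computation. We have not determined the exact logarithmic factors, nor the complexity of Nemirovski's class at constant accuracy.

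\appendix
\part*{Appendix}

\section{Proofs for {\sf SMOOTH-RESIST} (Section~\ref{sec:smooth})}\label{app:smooth}

The function $\psi$ in \eqref{eq:softmax} is convex and $C^\infty$, its derivatives of every positive order are bounded, and $|\psi'|\le1/2$. Also $\psi(s)\ge|s|/2$, with equality for $|s|\ge1$. Hence $m_\sigma$ is convex and $C^\infty$, and its two partial derivatives are nonnegative and sum to one. Furthermore,
\begin{equation}\label{eq:mprops}
\max\{a,b\}\le m_\sigma(a,b)\le\max\{a,b\}+\sigma,\qquad m_\sigma(a,b)=\max\{a,b\}\ \text{ if }|a-b|\ge\sigma.
\end{equation}
It follows that $S$ is convex, $C^\infty$ and nondecreasing in each argument, and that $S(v)\ge\max_jv_j$.

\subsection{Two lemmas on the aggregate}

\begin{lemma}[Low leaves are ignored]\label{lm:local}
Let $v,v'\in\R^{2^h}$ agree on a nonempty index set $I$. Suppose that all their coordinates outside $I$ are smaller than $\max_{j\in I}v_j-h\sigma$. Then $S(v)=S(v')$. If $I=\{j\}$, this value is $v_j$.
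\end{lemma}

\begin{proof}
Suppose that $\partial_lS(w)\ne0$ at some point $w$. Consider a node on the path from leaf $l$ to the root, with value $a$ and sibling value $b$. By the chain rule $\partial_am_\sigma(a,b)\ne0$, which forces $b<a+\sigma$. The parent therefore has value at most $m_\sigma(a,a+\sigma)=a+\sigma$. Summing along the path gives $\max_jw_j\le S(w)\le w_l+h\sigma$.

Consequently $\partial_lS$ vanishes on the segment $[v,v']$ for every $l\notin I$, and so $S(v)=S(v')$. For the last claim, take the other coordinates of $v'$ sufficiently negative and use \eqref{eq:mprops}.
\end{proof}

\begin{lemma}[Derivatives]\label{lm:deriv}
Suppose that every leaf holds a $C^\infty$ function $g$ with $\norm{\nabla g}\le\Gamma$ and $\norm{D^kg}\le K_k\Gamma^k\sigma^{1-k}$ for $k\ge2$. Then the function $\phi$ computed at any node of height $r$ satisfies
\[
\norm{D^k\phi}\le A_k\Gamma^k\big((r+1)/\sigma\big)^{k-1},
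\]
where $A_1=1$, and $A_k$ depends only on $k$, $\psi$ and $K_2,\dots,K_k$.
\end{lemma}

\begin{proof}
Restrict all functions to a line, parametrized at unit speed. For $\phi=m_\sigma(a,b)$, the formula of Fa\`a di Bruno gives
\[
\phi^{(k)}=\big(\tfrac12+\psi'\big)a^{(k)}+\big(\tfrac12-\psi'\big)b^{(k)}+\sum_\pi\sigma^{1-|\pi|}\,\psi^{(|\pi|)}\prod_{\beta\in\pi}(a-b)^{(|\beta|)}.
\]
Here $\pi$ ranges over the partitions of $\{1,\dots,k\}$ into at least two blocks, and the derivatives of $\psi$ are evaluated at $(a-b)/\sigma$. The first two terms form a convex combination, which settles the case $k=1$.

For $k\ge2$ we use induction on $k$, and then on $r$. The children have height $r-1$. Hence the term of $\pi$ is at most a constant times $\sigma^{1-|\pi|}\Gamma^k(r/\sigma)^{k-|\pi|}$. The whole sum is therefore at most $E_k\Gamma^k\sigma^{1-k}r^{k-2}$, where $E_k$ depends only on $k$, $\psi$ and $A_1,\dots,A_{k-1}$. Take $A_k=\max\{K_k,E_k\}$. The claim holds for $r=0$, and the inductive step follows from $r^{k-1}+r^{k-2}\le(r+1)^{k-1}$.
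\end{proof}

\subsection{Proof of Lemma~\ref{lm:smooth}}

Run the method against {\sf SMOOTH-RESIST}. Choose the directions by Lemma~\ref{lm:planes}, applied with $\alpha=1/8$ to the points $\sqrt T\,x_i^t$. Let $f_t$ be the function used in round $t$. Put $f=f_T$ and $x^*=-T^{-1/2}\sum_tu_t$. The function $f$ is convex and $C^\infty$, because the leaves are, and $S$ is convex, nondecreasing and $C^\infty$.

We first check that the answers are consistent with $f$. The functions $f$ and $f_t$ differ only in the leaves filled after round $t$. In $f_t$ these leaves equal $-1$, which is more than $h\sigma=1/(32T)$ below the leaf $0$. In $f$ they are at least $1/(16T)$ below $g_i^t$ at $x_i^t$, by Lemma~\ref{lm:planes}(c), and hence more than $h\sigma$ below $g_i^t$ near $x_i^t$. Lemma~\ref{lm:local} gives $f=f_t$ near $x_i^t$. So the method makes the same queries when run on $f$.

Since $f$ dominates every leaf, we obtain the lower bound in (a). For the same reason, $f(x_i^t)\ge g_i^t(x_i^t)\ge\frac12-\frac18$, which is (b). At $x^*$ we have $g_i^t\le-3/8$ by Lemma~\ref{lm:planes}(d), and the other leaves equal $0$, $\sqrt2-3$ or $-1$. Lemma~\ref{lm:local} gives $f(x^*)=0$.

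Finally, all leaves are $\Gamma$-Lipschitz with $\Gamma=2\sqrt T$. The only leaf that is not affine is $\sqrt{1+\norm{x}^2}-3$. On a line it has the form $\sqrt{\rho^2+s^2}-3$ with $\rho\ge1$, so its $k$-th derivative is bounded by a constant depending only on $k$. Lemma~\ref{lm:deriv} thus gives $\norm{\nabla f}\le2\sqrt T$ and
\[
\norm{D^{p+1}f}\le A_{p+1}(2\sqrt T)^{p+1}\big(32Th(h+1)\big)^p\le C_p\,T^{(3p+1)/2}h^{2p}.\qquad\square
\]

\subsection{Proof of Theorem~\ref{th:smooth}}

Let $B_p=C_pT^{(3p+1)/2}h^{2p}$ be the bound in Lemma~\ref{lm:smooth}(c). Apply the lemma to the rescaled method, and take
\[
P(x)=\frac{L_pR^{p+1}}{B_p}\,f(x/R).
\]
Then $\norm{D^{p+1}P}\le L_p$, the point $Rx^*$ is a minimizer, and every query has error at least $3L_pR^{p+1}/(8B_p)$. It remains to note that $h\le C\ln(2nT)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:newton}}

For small $c$ we have $T\le d/(320\Lambda)$, so Lemma~\ref{lm:smooth} applies and $h\le C\Lambda$. Take
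\[
P(x)=4\lambda R^2f(x/R)+\frac\lambda2\norm{x}^2.
\]
Then $\lambda\mathbf I\preceq\nabla^2P\preceq\lambda(1+4C_1T^2h^2)\mathbf I$ and $\norm{D^3P}\le4C_2\lambda T^{7/2}h^4/R$. For small $c$, the assumption on $T$ makes these upper bounds at most $\kappa\lambda\mathbf I$ and $M$.

We have $P(Rx^*)=\lambda R^2/2$ and $P(x)\ge\lambda\norm{x}^2/2$. Hence the minimizer has norm at most $R$, and $P^*\le\lambda R^2/2$. Every query has $P(x)\ge3\lambda R^2/2$. \hfill$\square$

\section{Proofs for {\sf NESTED-RESIST} (Section~\ref{sec:nested})}\label{app:nested}

Recall that $\Gamma=2\sqrt T$ and $\theta=1/(200\Gamma)$. Let $B=CT^2h^2$, with $C$ so large that $\norm{\nabla^2f}\le B$ in Lemma~\ref{lm:smooth} and $40\,\Gamma^2\sup\psi''\le B$.

\subsection{The induction}

\begin{lemma}\label{lm:nested}
Let $d\ge320\,T\ln(2nT)$, $\lambda\in\{0,1/200\}$ and $J\ge1$. For every deterministic method with $n$ workers there are a convex $C^\infty$ function $F$ and a point $z$ with $\norm{z}\le2$ such that, with $P=F+\frac\lambda2\norm{\cdot}^2$:
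\begin{itemize}
\item[(a)] $F\ge0$, $F(0)\le2\Gamma$ and $\norm{\nabla F}\le\Gamma$;
\item[(b)] $\norm{\nabla^2F(x)}\le2B$ for all $x$, and $\norm{\nabla^2F(x)}\le B$ if $\norm{x}\ge4$;
\item[(c)] $P(x)-P(z)\ge\theta^{2J-2}/4$ at every point $x$ queried in the first $JT$ rounds;
\item[(d)] if $\lambda=0$, then $z$ minimizes $F$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f$ and $x^*$ be given by Lemma~\ref{lm:smooth} for the first $T$ rounds. For $J=1$, take $F=f$ and $z=x^*$.

Let $J\ge2$. For the moment, let $\widehat F$ be \emph{any} function satisfying (a), and define $g$ and $F$ by \eqref{eq:nested}. Since $\lambda\le\theta\Gamma=1/200$, we have
\begin{equation}\label{eq:flat}
\norm{\nabla g}\le\frac1{100},\qquad\Big|g(x)-\frac16\Big|\le\frac{1+\norm{x-x^*}}{100}.
\end{equation}
If $f(x)\ge3/8$, we combine this with $\norm{x-x^*}\le f(x)+4$ to get $f(x)-g(x)\ge0.99f(x)-\frac16-\frac1{20}>\frac1{10}$. If $\norm{x-x^*}\le4\theta$, then $f(x)\le4\theta\Gamma=\frac1{50}$ and $g(x)\ge\frac16-\frac1{50}$, so $g(x)-f(x)>\frac1{10}$. By \eqref{eq:mprops},
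\begin{equation}\label{eq:regions}
F=f\ \text{ near }x\text{ if }f(x)\ge\tfrac38,\qquad F=g\ \text{ near }x\text{ if }\norm{x-x^*}\le4\theta.
\end{equation}

In particular, the first $T$ rounds on $F$ are the same as on $f$, whatever $\widehat F$ is. From then on, $f$ and $x^*$ are fixed, and $F$ near $x$ is determined by $\widehat F$ near $(x-x^*)/\theta$. The rest of the run is therefore a deterministic method for $\widehat F$. Let $\widehat F$ and $\hat z$ be given by the induction hypothesis for this method and $J-1$. Put $\widehat P=\widehat F+\frac\lambda2\norm{\cdot}^2$ and $z=x^*+\theta\hat z$. Then $F$ is convex and $C^\infty$, $\norm{z}\le2$, and $F(z)=g(z)$ by \eqref{eq:regions}.

\emph{Part (a).} We have $F\ge f\ge0$ and $F(0)\le\max\{f(0),g(0)\}+\frac1{10}\le2\Gamma$. The gradient of $F$ is a convex combination of $\nabla f$ and $\nabla g$.

\emph{Part (b).} Note that $\nabla^2g(x)=\nabla^2\widehat F((x-x^*)/\theta)$. If $\norm{x-x^*}\le4\theta$, then $\nabla^2F(x)=\nabla^2g(x)$ has norm at most $2B$. Otherwise both $\nabla^2f(x)$ and $\nabla^2g(x)$ have norm at most $B$, and so
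\[
\norm{\nabla^2F(x)}\le B+10\sup\psi''\cdot\norm{\nabla f(x)-\nabla g(x)}^2\le2B.
\]
If $\norm{x}\ge4$, then $f(x)\ge1$, so $F=f$ near $x$ and $\norm{\nabla^2F(x)}\le B$.

\emph{Part (c).} Expanding the square and using $\norm{x^*}=1$ gives
\begin{equation}\label{eq:identity}
g(x)+\frac\lambda2\norm{x}^2=\frac16+\frac\lambda2+\theta^2\widehat P\Big(\frac{x-x^*}\theta\Big).
\end{equation}
Since $F\ge g$, with equality at $z$, every query $x$ in rounds $T+1,\dots,JT$ satisfies
\[
P(x)-P(z)\ge\theta^2\Big[\widehat P\Big(\frac{x-x^*}\theta\Big)-\widehat P(\hat z)\Big]\ge\frac{\theta^{2J-2}}4.
\]
Queries in the first $T$ rounds have $P(x)\ge\frac38$, while $P(z)\le\frac16+\frac1{50}+2\lambda<\frac15$ by \eqref{eq:flat}. Their gap exceeds $\frac16\ge\theta^{2J-2}/4$.

\emph{Part (d).} If $\lambda=0$, then $z$ minimizes $g$ by \eqref{eq:identity}. Hence $F\ge g\ge g(z)=F(z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:high}}

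In both parts $d\ge320\,T\ln(2nT)$, provided $c\le1/320$. Apply Lemma~\ref{lm:nested} with $J=\lceil(k+1)/T\rceil\le1+k/T$. The output counts as a query of round $k+1\le JT$, and $\theta^{-2}=160000\,T$. Therefore
\[
P(\hat x)-P^*\ge\frac{\theta^{2J-2}}4\ge2\Gamma\,\theta^{2J}\ge2\Gamma\,(160000\,T)^{-1-k/T}.
\]
For (i), take $\lambda=0$. The function is $\Gamma$-Lipschitz and has a minimizer of norm at most $2$, so the claim follows by rescaling.

For (ii), take $\lambda=1/200$. Then $P(0)-P^*\le F(0)\le2\Gamma$. The condition number is at most $1+400B\le CT^2\Lambda^2$, which is at most $\kappa$ for small $c$.

Finally, accuracy $\varepsilon$ forces $1+k/T\ge\ln(1/\varepsilon)/\ln(CT)$. For $\varepsilon\le(CT)^{-2}$ the right side is at least $2$, so $k\ge T\ln(1/\varepsilon)/(2\ln(CT))$. \hfill$\square$

\end{document}
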